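# Short Proofs of Topology Recovery in Linear-Quadratic Network Games Under Decaying Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xin, Zhang, Lei, Zhao and Hong showed that the interaction matrix of a stable, controllable linear-quadratic network game can be recovered from repeated play under Gaussian probing of variance $t^{-\epsilon}$. This paper gives short, self-contained proofs of their two theorems on recovery under this probing law. Without noise, almost-sure exact recovery in finitely many steps follows from one determinant, which is a polynomial in the inputs and can be steered to the value one. The argument needs controllability, but neither stability nor a bound on $\epsilon$. For stable, controllable games with bounded, centered, i.i.d. perturbations independent of the probing, an eigenvalue estimate and one optimality condition show that their sparse estimator is almost surely consistent and eventually has the exact support. This holds for $0\le\epsilon<1/3$, and consistency can fail at $\epsilon=1/3$.

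*Index Terms:* Network games, topology recovery, controllability, decaying probing, adaptive Lasso.

## I. Introduction

The effect of an intervention in a strategic population depends on who influences whom. In a linear-quadratic network game this information is a single matrix, which governs both the equilibrium and the best-response dynamics [2], [3]. The matrix is seldom known. Repeated play can also be uninformative about it, because the actions settle at equilibrium.

Xin et al. [1] addressed this difficulty by adding a decaying Gaussian signal to the actions of some players. Their main result [1, Thm. 2] is that, under stability and controllability, a noiseless trajectory almost surely determines the matrix after finitely many steps. Its proof combines a martingale estimate, a limit along degenerating directions, and a Bézout identity for coprime polynomial matrices. A companion result [1, Thm. 4] gives consistency and support recovery under perturbations. That proof uses block excitation, a self-normalized martingale bound, and two comparisons of objective values.

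Other routes to the noiseless result come from data-driven control. The fundamental lemma of Willems et al. [4] and its affine versions [5] derive the rank of the data from persistent excitation of the input. The closest work is that of van Waarde [6], on linear systems without an offset. He raises the rank at each step by an invariant-subspace argument inspired by Hautus [7], and notes that independent Gaussian inputs succeed with probability one. A deterministic recovery time is therefore to be expected. In the perturbed setting, the estimator of [1] is a form of the adaptive Lasso [8] due to Zhao, Yin and Bai [9], whose analysis rests on the least-squares theory of Lai and Wei [10].

The contribution here is a shorter proof of each of the two theorems. The noiseless proof takes one paragraph and uses controllability only to move the state from one point to another. It involves no persistent excitation, invariant subspaces, conditioning or limits. The perturbed proof uses only the $L^2$ martingale strong law, and obtains both conclusions from one equation.

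The individual devices are classical. Establishing a generic rank by a single example is standard in linear systems theory [11]. Expanding sample moments along the recursion is standard for autoregressions (cf. [12]). Controlling false positives through the optimality conditions and the prediction error appears in van de Geer, Bühlmann and Zhou [13, proof of Lemma 6.1].

Section II fixes the model, and Sections III and IV treat noiseless and perturbed play. Section V gives two examples. The appendices contain two supplementary facts and the full proof for perturbed play. The structural and equilibrium-convergence results of [1] are neither used nor revisited.

## II. Problem Formulation

There are $N$ players. Player $i$ has action $x_i\in\mathbb R$ and payoff
$$\alpha_ix_i-\tfrac12x_i^2+\sum_{j\ne i}g_{ij}x_ix_j .$$
The vector $\alpha=(\alpha_i)$ and the matrix $G=[g_{ij}]$, with $g_{ii}=0$, are unknown. A known diagonal $0$–$1$ matrix $B$ marks the players who can be probed. Simultaneous best responses under an input $u_t\in\mathbb R^N$ give the action profiles
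$$x_{t+1}=\alpha+Gx_t+Bu_t,\qquad t\ge0. \tag{1}$$
The values $x_0$ and $u_0$ are fixed and arbitrary. Random initial values independent of the later probes and perturbations are covered by conditioning on them. The probing law of [1] is
$$u_t=t^{-\epsilon/2}v_t\quad(t\ge1),\qquad v_1,v_2,\dots\ \text{i.i.d. }\mathcal N(0,I). \tag{2}$$

A sample of size $n$ consists of the actions up to $x_{n+1}$ and the inputs up to $u_n$. Write
$$\Theta=[\alpha,\ G],\qquad z_t=\begin{bmatrix}1\\x_t\end{bmatrix},\qquad \hat x_{t+1}=x_{t+1}-Bu_t,\qquad S_n=\sum_{t=1}^nz_tz_t^\top .$$
The extreme eigenvalues of $S_n$ are $\lambda_{\min}(n)$ and $\lambda_{\max}(n)$. Norms are Euclidean for vectors and spectral for matrices.

## III. Exact Recovery Without Noise

### A. Conditions on the Game

The two conditions of [1] are the following.

**Assumption 1 (stability).** Every eigenvalue of $G$ has modulus less than one.

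**Assumption 2 (controllability).** The matrix $[B,GB,\dots,G^{N-1}B]$ has rank $N$.

Iterating (1) gives
$$x_{t+N}=G^Nx_t+\sum_{j=0}^{N-1}G^j(\alpha+Bu_{t+N-1-j}).$$
So Assumption 2 says that *$N$ consecutive inputs can take any state to any other state*. The only further tool is an elementary fact.

**Lemma 1.** The zero set of a nonzero real polynomial has Lebesgue measure zero.

*Proof.* In one variable the zero set is finite. In several variables, expand in powers of the last one. By induction, some coefficient is nonzero for almost every value of the other variables, and there are then finitely many roots. Apply Fubini's theorem. ∎

### B. Recovery Under Decaying Probing

Model (1) reads $\hat x_{t+1}=\Theta z_t$. Whenever $S_n$ is nonsingular, it follows that
$$[\alpha,\ G]=\Big(\sum_{t=1}^n\hat x_{t+1}z_t^\top\Big)S_n^{-1}, \tag{3}$$
and the right side is computed from the sample.

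**Theorem 1.** Consider (1) under Assumption 2, with the probing law (2) and any $\epsilon\ge0$. With probability one, for all $n\ge N^2+1$, the matrix $S_n$ is nonsingular and (3) recovers $G$ exactly. The same holds for any input such that $(u_1,\dots,u_{N^2})$ has a joint density.

*Proof.* Each state is an affine function of the inputs, so
$$P=\det[z_1,\ z_{N+1},\ z_{2N+1},\ \dots,\ z_{N^2+1}]=\det[x_{N+1}-x_1,\ \dots,\ x_{N^2+1}-x_1]$$
is a polynomial in the entries of $u_1,\dots,u_{N^2}$. By controllability, these inputs can be chosen, $N$ at a time, so that $x_{kN+1}=x_1+e_k$ for $k=1,\dots,N$, where $e_k$ is the $k$th coordinate vector. This choice gives $P=1$, so $P$ is not the zero polynomial. The actual inputs have a joint density, and hence $P\neq0$ almost surely by Lemma 1. On that event $z_1,\dots,z_n$ span $\mathbb R^{N+1}$ for all $n\ge N^2+1$, so $S_n$ is nonsingular. ∎

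The steering inputs depend on the unknown $\alpha$ and $G$, but they are never applied. They only certify that $P$ is nonzero.

Theorem 1 contains [1, Thm. 2], which also assumes stability and $\epsilon\le1/(N+1)$, and gives a finite random threshold in place of $N^2+1$. That theorem asserts recoverability without specifying an estimator. Its proof in [1] uses least squares on the differenced model
$$x_{t+1}-x_t=[G,\ B,\ -B]\,\varphi_t,\qquad \varphi_t=\begin{bmatrix}x_t-x_{t-1}\\u_t\\u_{t-1}\end{bmatrix}.$$
Part (a) below shows that the determinant argument also covers this estimator. Part (b) shortens the horizon of Theorem 1 by using the inputs of Hautus [7]. Neither part is needed elsewhere, and both are proved in Appendix A.

**Proposition 1.** Consider (1) and (2) under Assumption 2, with any $\epsilon\ge0$. The following hold almost surely.

(a) If Assumption 1 also holds, $\sum_{t=1}^n\varphi_t\varphi_t^\top$ is nonsingular for all $n\ge3N(N+2)$.

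(b) $S_n$ is nonsingular if and only if $n\ge N+1$.

## IV. Sparse Recovery With Perturbed Decisions

Now let the actions follow
$$x_{t+1}=\alpha+Gx_t+Bu_t+w_{t+1}. \tag{4}$$

**Assumption 3.** The vectors $w_1,w_2,\dots$ are i.i.d., bounded and centered, and they are independent of $(v_t)$.

Independence from the probing is implicit in [1], where it is used in Appendix B. The covariance of $w_t$ may be singular or zero.

The estimator is Algorithm 1 of [1]. We write its recursive least-squares stage in closed form, with initial estimate $0$ and initial gain matrix $\kappa^{-1}I$ for a fixed $\kappa>0$. As in [9], we take $\operatorname{sgn}0=1$, so that $|y+\delta\operatorname{sgn}y|=|y|+\delta$ for $\delta>0$.

**Algorithm 1** (defined whenever $\lambda_{\min}(n)>0$).

1. Compute the pilot estimate
$$\widetilde\Theta_n=\Big(\sum_{t=1}^n\hat x_{t+1}z_t^\top\Big)(S_n+\kappa I)^{-1}.$$
2. Compute the shift and the penalty level
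$$\delta_n=\sqrt{\frac{\log\lambda_{\max}(n)}{\lambda_{\min}(n)}},\qquad \lambda_n=\lambda_{\max}(n)^{1/2}\big(\lambda_{\min}(n)\log\lambda_{\max}(n)\big)^{1/4}.$$
3. Return the unique minimizer $\widehat\Theta_n=[\hat\alpha_n,\ \widehat G_n]$ of
$$J_n(\Gamma)=\sum_{t=1}^n\|\hat x_{t+1}-\Gamma z_t\|^2+\lambda_n\sum_{i,j}\frac{|\Gamma(i,j)|}{|\widetilde\Theta_n(i,j)|+\delta_n}.$$

**Theorem 2.** Consider (4) under Assumptions 1–3, with the probing law (2) and $0\le\epsilon<1/3$. With probability one, Algorithm 1 is defined for all large $n$,
$$\|\widehat G_n-G\|=O\big((n^{3\epsilon-1}\log n)^{1/4}\big)\to0,$$
and $\widehat G_n$ has exactly the support of $G$ for all large $n$.

The proof, given in Appendix B, has three steps. Expanding a square along (4) shows that $\lambda_{\min}(n)$ has order at least $n^{1-\epsilon}$. It follows that the penalty denominator at each true zero is $o(n^{-\epsilon/2})$. The optimality condition then gives consistency, and shows that an estimated entry can be nonzero only if its denominator has order at least $n^{-\epsilon/2}$.

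Theorem 2 contains [1, Thm. 4], which is stated for $\epsilon<1/(3(N+2))$. The wider range is already implicit in earlier work, since the eigenvalue bounds stated in Appendix B of [1] satisfy the excitation condition of [9] whenever $\epsilon<1/3$.

## V. Examples

**Example 1 (the determinant for two players).** Take
$$G=\begin{bmatrix}0&g\\h&0\end{bmatrix},\qquad B=\operatorname{diag}(1,0),\qquad \alpha=x_0=u_0=0,$$
and let $r_t$ be the first entry of $u_t$. Then (1) gives
$$x_3=\begin{bmatrix}r_2\\hr_1\end{bmatrix},\qquad x_5=gh\,x_3+\begin{bmatrix}r_4\\hr_3\end{bmatrix},\qquad P=h(r_2r_3-r_1r_4).$$
This polynomial is nonzero exactly when $h\ne0$, which is Assumption 2 for this game.

**Example 2 (Theorem 2 does not extend to $\epsilon=1/3$).** Let $G\ne0$ and $B$ satisfy Assumptions 1 and 2. Take $\epsilon=1/3$, $\alpha=x_0=u_0=0$ and $w_t\equiv0$. Step 1 of Appendix B applies, since it needs only $\epsilon<1/2$.

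By (5), almost surely $\delta_n\to0$ and $\lambda_n\ge cn^{2/3}(\log n)^{1/4}$ for large $n$. The pilot $\Theta S_n(S_n+\kappa I)^{-1}$ is bounded, so the penalty denominators are bounded above. The inequality $J_n(\widehat\Theta_n)\le J_n(0)$ therefore gives
$$\|\widehat G_n\|\le\frac{C}{n^{2/3}(\log n)^{1/4}}\sum_{t=1}^n\|Gx_t\|^2$$
for large $n$, with $C$ depending on the path. The first inequality in (8) gives $\mathbb E\sum_{t\le n}\|x_t\|^2=O(n^{2/3})$. By Fatou's lemma, $\liminf n^{-2/3}\sum_{t\le n}\|x_t\|^2$ is almost surely finite. Hence $\liminf\|\widehat G_n\|=0$ almost surely, and $\widehat G_n$ does not converge to $G$.

The failure comes from the penalty level, since (3) recovers $G$ exactly from the same data.

## VI. Conclusion

In a controllable game without noise, exact recovery is a rank property. One steered trajectory establishes it for almost every input, whatever the rate of decay. In a stable, controllable game with perturbations satisfying Assumption 3, one eigenvalue estimate and one optimality condition give consistency and support recovery for $0\le\epsilon<1/3$. For the penalty of [1], the endpoint $1/3$ cannot be included.

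## Appendix A

*Proof of Proposition 1.* As in Theorem 1, it suffices to find one choice of inputs for which a suitable determinant is nonzero.

(a) The first block of $\varphi_t$ equals $\alpha+(G-I)x_{t-1}+Bu_{t-1}$, and $G-I$ is invertible by Assumption 1. The inputs $u_{t-N-1},\dots,u_{t-2}$ can place $x_{t-1}$ anywhere, while $u_{t-1}$ and $u_t$ are free. Thus these $N+2$ inputs can give $\varphi_t$ any value in $\mathbb R^{3N}$. Doing this successively at $t=k(N+2)$ for $k=1,\dots,3N$, we can make $[\varphi_{N+2},\varphi_{2(N+2)},\dots,\varphi_{3N(N+2)}]$ the identity matrix.

(b) Since $\operatorname{rank}S_n\le n$, the condition $n\ge N+1$ is necessary. For sufficiency, we choose inputs that make $x_1,\dots,x_{N+1}$ affinely independent, following [6], [7].

Suppose that $x_1,\dots,x_t$ are affinely independent, with $t\le N$, and let $L=\operatorname{span}\{x_s-x_1:1\le s\le t\}$. If every choice of $u_t$ gave $x_{t+1}\in x_1+L$, then $L$ would contain the range of $B$. It would also contain
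$$G(x_s-x_1)=x_{s+1}-x_2-B(u_s-u_1),\qquad 1\le s\le t.$$
Then $GL\subseteq L$, and Assumption 2 would force $L=\mathbb R^N$, although $\dim L=t-1<N$. So some $u_t$ preserves affine independence. Induction gives inputs with $\det[z_1,\dots,z_{N+1}]\ne0$. ∎

## Appendix B

We use the following form of the strong law.

**Lemma 2.** If $(\zeta_t)$ is a martingale difference sequence of matrices with $\sup_t\mathbb E\|\zeta_t\|^2<\infty$, then almost surely $\sum_{t=1}^n\zeta_t=o(n^\gamma)$ for every $\gamma>1/2$.

*Proof.* It suffices to treat rational $\gamma$. Each entry of $\sum_{t\le n}t^{-\gamma}\zeta_t$ is a martingale bounded in $L^2$, so it converges almost surely. Kronecker's lemma gives the claim. Both facts are in [14]. ∎

*Proof of Theorem 2.* The positive constants $c$ and $C$ may depend on the sample path and may change from line to line. Asymptotic inequalities are asserted for all large $n$.

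*Step 1: the information matrix.* We show that, for $0\le\epsilon<1/2$, almost surely
$$cn^{1-\epsilon}\le\lambda_{\min}(n)\le n\le\lambda_{\max}(n)\le Cn. \tag{5}$$
The middle inequalities hold because $S_n(1,1)=n$.

For $t\ge1$, put $\xi_t=Bu_t+w_{t+1}$. These vectors are centered and have uniformly bounded fourth moments. Their covariances satisfy $Q_t\succeq t^{-\epsilon}BB^\top$. By Assumption 1, $K=\sum_{k\ge0}\|G^k\|$ is finite. Since
$$x_t=G^{t-1}x_1+\sum_{s=1}^{t-1}G^{t-1-s}(\alpha+\xi_s), \tag{6}$$
the triangle inequality in $L^2$ gives $\sup_t\mathbb E\|x_t\|^2<\infty$. The pair $(v_t,w_{t+1})$ is independent of $(v_1,\dots,v_{t-1},w_1,\dots,w_t)$, which determines $z_t$. By Lemma 2, almost surely each of
$$\sum_{t=1}^nz_tw_{t+1}^\top,\qquad \sum_{t=1}^nz_t\xi_t^\top,\qquad \sum_{t=1}^n(\xi_t\xi_t^\top-Q_t) \tag{7}$$
is $o(n^\gamma)$ for every $\gamma>1/2$. Fix such a path. The rest of the proof is deterministic.

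The trace of the last sum shows that $\sum_{t\le n}\|\xi_t\|^2=O(n)$. Applying the convolution inequality $\|f*g\|_{\ell^2}\le\|f\|_{\ell^1}\|g\|_{\ell^2}$ to (6) gives
$$\sum_{t=1}^n\|x_t\|^2\le K^2\Big(\|x_1\|^2+\sum_{t=1}^{n-1}\|\alpha+\xi_t\|^2\Big)\le Cn. \tag{8}$$
Hence $\lambda_{\max}(n)\le\operatorname{tr}S_n\le Cn$.

For the lower bound, consider the quadratic form of $S_n$,
$$q_n(a,b)=\sum_{t=1}^n(a+b^\top x_t)^2,\qquad a\in\mathbb R,\quad b\in\mathbb R^N.$$
In $q_{n+1}$, drop the first term, substitute $x_{t+1}=\alpha+Gx_t+\xi_t$, and expand the square. The sums (7) are $o(n^{1-\epsilon})$ because $\epsilon<1/2$, and $\sum_{t\le n}Q_t\succeq n^{1-\epsilon}BB^\top$. Thus
$$q_{n+1}(a,b)\ge q_n(a+b^\top\alpha,\ G^\top b)+n^{1-\epsilon}\|b^\top B\|^2-o(n^{1-\epsilon}),$$
uniformly for $(a,b)$ in bounded sets. Apply this $N$ times, starting from $q_n$, and discard the remaining nonnegative term $q_{N-N'}$-free remainder, namely the value of $q_{n-N}$. By Assumption 2, uniformly on $a^2+\|b\|^2=1$,
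$$q_n(a,b)\ge(n-N)^{1-\epsilon}\sum_{j=0}^{N-1}\|b^\top G^jB\|^2-o(n^{1-\epsilon})\ge n^{1-\epsilon}\big(c\|b\|^2-o(1)\big).$$
To control $a$, average the inequality $a^2\le2(a+b^\top x_t)^2+2\|b\|^2\|x_t\|^2$ over $t\le n$. By (8), this gives $a^2\le2q_n(a,b)/n+C\|b\|^2$. Therefore
$$1=a^2+\|b\|^2\le Cn^{\epsilon-1}q_n(a,b)+o(1)$$
uniformly on the unit sphere, which proves (5).

*Step 2: the weights and the penalty level.* Since $\epsilon<1/3$, we can fix $\gamma$ with
$$\tfrac12<\gamma<\min\{\tfrac23,\ 1-\tfrac32\epsilon\}.$$
The objective $J_n$ separates over rows, so fix a row $i$. Let $\theta$, $\tilde\theta$ and $\beta$ be the $i$th rows of $\Theta$, $\widetilde\Theta_n$ and $\widehat\Theta_n$, written as columns. Put
$$d_j=|\tilde\theta_j|+\delta_n,\qquad m=\sum_{t=1}^nz_tw_{t+1}(i).$$
Then $\sum_{t\le n}z_t\hat x_{t+1}(i)=S_n\theta+m$, and $m=o(n^\gamma)$ by (7). By (5),
$$\tilde\theta-\theta=(S_n+\kappa I)^{-1}(m-\kappa\theta)=O(n^{\gamma-1+\epsilon}),\qquad \delta_n=O\big(\sqrt{n^{\epsilon-1}\log n}\big).$$
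Both are $o(n^{-\epsilon/2})$, so
$$d_j=|\theta_j|+o(n^{-\epsilon/2}). \tag{9}$$
The bounds (5) also give $\lambda_n\ge cn^{(3-\epsilon)/4}\ge cn^{2/3}$. Consequently $\|m\|=o(\lambda_n)$. Finally, again by (5),
$$\frac{\lambda_n}{\lambda_{\min}(n)}=\left(\frac{\lambda_{\max}(n)^2\log\lambda_{\max}(n)}{\lambda_{\min}(n)^3}\right)^{1/4}=O\big((n^{3\epsilon-1}\log n)^{1/4}\big). \tag{10}$$

*Step 3: the optimality condition.* Let $\Delta=\beta-\theta$. Since $\beta$ minimizes the convex row objective, there are $\sigma_j\in[-1,1]$ with $\sigma_j\beta_j=|\beta_j|$ and
$$(S_n\Delta)_j=m_j-\frac{\lambda_n\sigma_j}{2d_j},\qquad j=1,\dots,N+1. \tag{11}$$
Multiply by $\Delta_j$ and sum over $j$. If $\theta_j=0$, then $\sigma_j\Delta_j=|\beta_j|\ge0$, so that penalty term can be dropped. If $\theta_j\ne0$, then $1/d_j$ is bounded by (9). Since $\|m\|=o(\lambda_n)$, we obtain
$$\lambda_{\min}(n)\|\Delta\|^2\le\Delta^\top S_n\Delta\le C\lambda_n\|\Delta\|. \tag{12}$$
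Thus $\|\Delta\|\le C\lambda_n/\lambda_{\min}(n)$. With (10), this proves consistency at the stated rate. In particular, every nonzero $\theta_j$ has $\beta_j\ne0$ for large $n$.

It remains to treat the zero entries. By (12) and (5),
$$\|S_n\Delta\|^2\le\lambda_{\max}(n)\,\Delta^\top S_n\Delta\le C\lambda_n^2\,\frac{\lambda_{\max}(n)}{\lambda_{\min}(n)}\le C\lambda_n^2n^\epsilon .$$
If $\beta_j\ne0$, then $|\sigma_j|=1$, and (11) gives
$$\frac{\lambda_n}{2d_j}\le\|m\|+\|S_n\Delta\|\le C\lambda_nn^{\epsilon/2}.$$
That is, $d_j\ge cn^{-\epsilon/2}$. When $\theta_j=0$, this contradicts (9) for large $n$. Hence $\beta$ and $\theta$ eventually have the same support. There are finitely many rows, so the theorem follows. ∎

## References

[1] X. Xin, L. Zhang, J. Lei, W. Zhao, and Y. Hong, "Revealing strategic interactions in network games under decaying active probing," arXiv:2604.27318, 2026.

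[2] C. Ballester, A. Calvó-Armengol, and Y. Zenou, "Who's who in networks. Wanted: The key player," *Econometrica*, vol. 74, no. 5, 2006.

[3] A. Galeotti, B. Golub, and S. Goyal, "Targeting interventions in networks," *Econometrica*, vol. 88, no. 6, 2020.

[4] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, no. 4, pp. 325–329, 2005.

[5] A. Padoan, J. Eising, and I. Markovsky, "From time series to affine systems," arXiv:2510.22089, 2025.

[6] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," arXiv:2102.11193, 2021.

[7] M. L. J. Hautus, "A simple proof of Heymann's lemma," *IEEE Trans. Autom. Control*, vol. 22, no. 5, pp. 885–886, 1977.

[8] H. Zou, "The adaptive lasso and its oracle properties," *J. Amer. Statist. Assoc.*, vol. 101, no. 476, 2006.

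[9] W. Zhao, G. Yin, and E.-W. Bai, "Sparse system identification for stochastic feedback control systems," arXiv:1909.00972, 2019.

[10] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, no. 1, pp. 154–166, 1982.

[11] W. M. Wonham, *Linear Multivariable Control: A Geometric Approach*, 3rd ed. Springer, 1985.

[12] T. W. Anderson and J. B. Taylor, "Strong consistency of least squares estimates in dynamic models," *Ann. Statist.*, vol. 7, no. 3, pp. 484–489, 1979.

[13] S. van de Geer, P. Bühlmann, and S. Zhou, "The adaptive and the thresholded Lasso for potentially misspecified models," arXiv:1001.5176, 2010.

[14] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge Univ. Press, 2019.

*Typographical correction.* In Step 1 of Appendix B, the sentence beginning "Apply this $N$ times" should read: "Apply this $N$ times, starting from $q_n$, and discard the remaining value of $q_{n-N}$, which is nonnegative." No statement or displayed formula is affected.
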